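# Multiway contingency tables in which the $L_1$ estimator has maximal breakdown value

Claude

*Autonomous unpublished manuscript*

## Abstract

Hubert (1997) showed that the $L_1$ fit of the independence model to a two-way table has the highest breakdown value possible for a regression equivariant estimator. We extend this theorem to complete tables with any number of variables, under contamination of the log counts. It holds for every hierarchical loglinear model, whatever the order of its interactions, provided that each variable has at least 64 levels. For mutual independence we settle all table sizes: with ties between $L_1$ fits resolved in the least favorable way, the breakdown value is maximal except in the $2^m$ tables with $m\ge5$. The theorem also holds for every hierarchical model on every three-way table.

## Keywords

Breakdown value, hierarchical loglinear model, least absolute deviations, moment inequality, multiway table.

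## 1 Introduction

A cross-classification of $m\ge2$ variables with $c_1,\dots,c_m\ge2$ levels has $n=c_1\cdots c_m$ cells $x=(x_1,\dots,x_m)$. We assume throughout that all counts $n_x$ are positive. A hierarchical loglinear model is given by a family $\mathcal F$ of subsets of $\{1,\dots,m\}$, called generators, which together cover all variables. It leads to the regression

$$y_x=\log n_x=\sum_{F\in\mathcal F}u_F(x_F)+\text{error}_x, \tag{1}$$

where $u_F$ is an arbitrary function of the variables in $F$. Mutual independence is the case in which all generators are singletons.

For two-way independence, Hubert (1997) found the largest breakdown value that a regression equivariant estimator can have, and proved that the $L_1$ estimator reaches it. She also stated an upper bound for $m$-way independence, but did not decide whether $L_1$ attains it. Terbeck and Davies (1998) refined the two-way result by characterizing the identifiable outlier patterns and showing that $L_1$ identifies them. Patterns in contingency tables were studied further by Kuhnt (2010) and Kuhnt et al. (2014). In general designs the maximal breakdown value is attained by certain nonconvex M-estimators, whereas $L_1$ can do considerably worse (Mizera and Müller 1999). We know of no earlier determination of the $L_1$ breakdown value for general multiway tables, even under independence.

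Section 2 gives the maximal breakdown value for model (1). Section 3 shows that $L_1$ attains it as soon as all $c_j\ge64$. This threshold depends neither on $m$ nor on the model. Section 4 treats mutual independence for all table sizes, where the only exceptions are the $2^m$ tables with $m\ge5$. These exceptions show that Section 3 needs some condition on the levels. We do not claim that 64 is the best one.

## 2 Maximal breakdown value for hierarchical models

Let $V$ be the linear space of all functions $\sum_{F\in\mathcal F}u_F(x_F)$. We identify an estimator with its fitted table $T(y)\in V$, which stays bounded exactly when the coefficients in an identifiable linear parametrization do. The estimator is regression equivariant if $T(y+f)=T(y)+f$ for all $f\in V$. Its breakdown value $\varepsilon^*$ is the smallest fraction of the entries of $y$ whose replacement can make $T$ unbounded. The design is not contaminated.

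Put

$$c_F=\prod_{j\in F}c_j,\qquad D=\max_{F\in\mathcal F}c_F,\qquad d=n/D. \tag{2}$$

On any table, $P$, $E$ and $\|f\|_q=(E|f|^q)^{1/q}$ refer to a uniformly distributed cell $X=(X_1,\dots,X_m)$. We call $C_{j,a}=\{x:x_j=a\}$ a cross-section. We write $f_{j,a}$ for the function of the other variables obtained by setting $x_j=a$.

For induction we need a larger space. Given any real $D>0$, let $V_D$ be spanned by all functions of $x_F$ with $c_F\le D$. Here $c_\emptyset=1$, so that $V_D=\{0\}$ for $D<1$. We use the same symbol on tables with fewer variables. With $D$ as in (2), we have $V\subset V_D$. Two properties will be used repeatedly.

**(A)** Let $f\in V_D$, and fix the variables of a nonempty set $J$ in two ways. The difference of the two resulting functions lies in $V_{D/c}$, where $c=\min_{j\in J}c_j$. Indeed, terms with $F\cap J=\emptyset$ cancel, and every other term loses a variable of $J$.

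**(B)** If $g\in V_{D/c_j}$ is a function of the variables other than $x_j$, then $g1_{C_{j,a}}\in V_D$.

**Theorem 1** *The largest breakdown value of a regression equivariant estimator in model (1) is*

$$\varepsilon^*_{\max}=\frac1n\left\lceil\frac d2\right\rceil. \tag{3}$$

**Proof:**

For a fixed design, the largest value is $\lceil s/2\rceil/n$, where $s$ is the least number of nonzero entries of a nonzero $f\in V$ (Müller 1995; Mili and Coakley 1996; Mizera and Müller 1999). The indicator of one value of $x_F$, for a generator with $c_F=D$, shows that $s\le d$.

Conversely, we show that $P(f\ne0)\ge1/D$ for every nonzero $f\in V_D$. This is the usual Schwartz–Zippel induction (compare Amireddy et al. 2023), and it is trivial when there are no variables. If all $f_{1,a}$ are nonzero, apply the induction hypothesis to each. If one of them vanishes, they all lie in $V_{D/c_1}$ by (A). A nonzero one then contributes at least $c_1^{-1}(c_1/D)=1/D$. $\square$

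## 3 The $L_1$ estimator

An $L_1$ fit is a minimizer of $\sum_x|y_x-f(x)|$ over $f\in V$. Since there may be several, we speak of breakdown as soon as some minimizers are unbounded. Our lower bounds on $\varepsilon^*$ therefore hold for every way of breaking ties.

Call a set $M$ of cells *safe* if every nonzero $f\in V$ satisfies

$$\sum_{x\in M}|f(x)|<\sum_{x\notin M}|f(x)|. \tag{4}$$

It is known that $n\varepsilon^*$ is the smallest size of a set that is not safe (see He et al. 1990; Ellis and Morgenthaler 1992; Mizera and Müller 1999).

We recall the reason. If only entries in $M$ are replaced, comparing a minimizer $\hat f$ with the zero fit gives $\sum_{M^c}|\hat f|-\sum_M|\hat f|\le2\sum_{M^c}|y_x|$. For safe $M$ this bounds $\hat f$. If instead $f$ violates (4), replace the entries in $M$ by those of $tf$. Should a minimizer $\hat f$ stay bounded as $t\to\infty$, then $\hat f+tf/2$ is also a minimizer for large $t$.

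**Theorem 2** *Suppose that every variable has at least 64 levels. Then, for every $m$ and every hierarchical model (1), the $L_1$ estimator has the maximal breakdown value (3).*

**Proof:**

The indicator used in Theorem 1 gives an unsafe set of size $\lceil d/2\rceil$. It remains to show that every $M$ with $P(M)<1/(2D)$ is safe.

Put $\kappa=2^{1/4}$. We prove that, for all real $D>0$ and all $f\in V_D$,

$$\|f\|_4\le D^{3/4}\|f\|_1, \tag{5}$$

$$E|f|1_M\le\kappa^{-1}\bigl(D\,P(M)\bigr)^{3/4}\|f\|_1\qquad\text{whenever }P(M)\le\frac1{2D}. \tag{6}$$

If $P(M)<1/(2D)$ and $f\neq 0$, the right side of (6) is less than $\|f\|_1/2$, which gives (4).

We use induction on $m$. If $m=0$ or $D<64$, then $f$ is constant, and is zero when $D<1$. Both inequalities are then immediate. So let $m\ge1$ and $D\ge64$, and order the variables so that $c_1\ge\dots\ge c_m$. Write $N(g)=D^{-3/4}\|g\|_4$. On a table with fewer variables, the induction hypothesis gives

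$$N(g)\le c^{-3/4}\|g\|_1\qquad\text{for }g\in V_{D/c}. \tag{7}$$

*Step 1. If $f\in V_D$, $\|f\|_1=1$ and $R=N(f)\ge1/\kappa$, then some cross-section $C$ has $E|f|1_C>1/5$.*

Suppose not. We reveal the coordinates of $X$ one at a time. For $0\le j\le m$, let $f^{(j)}=f(X_1,\dots,X_j,\cdot)$, and let $\bar f^{(j)}$ be the average of $f$ over the first $j$ variables. Both are functions of the remaining variables. Define

$$Y_j=N(f^{(j)})^4,\qquad Z_j=\|f^{(j)}\|_1,\qquad U_j=N(f^{(j)}-\bar f^{(j)}).$$

Then $Y_j$ and $Z_j$ are martingales, and $Y_0=R^4$, $Z_0=1$, $U_0=0$.

Let $j\ge1$. By (A) and the ordering of the variables, $f^{(j)}-\bar f^{(j)}\in V_{D/c_j}$. Hence (7) yields

$$U_j\le c_j^{-3/4}(Z_j+1). \tag{8}$$

To bound the growth of $U_j$, write

$$f^{(j)}-\bar f^{(j)}=\bigl(f^{(j-1)}-\bar f^{(j-1)}\bigr)(X_j,\cdot)+\bigl(\bar f^{(j-1)}(X_j,\cdot)-\bar f^{(j)}\bigr).$$

The first term has $N$-norm at most $c_j^{1/4}U_{j-1}$. The second term lies in $V_{D/c_j}$. With $a=X_j$, it is the average over the first $j-1$ variables of $f_{j,a}-c_j^{-1}\sum_bf_{j,b}$. Putting $L=E|f|1_{C_{j,a}}\le1/5$, we see that its $L_1$ norm is at most

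$$(c_j-1)L+(1-L)\le(c_j+3)/5\le0.21\,c_j.$$

Applying (7) again, we obtain

$$U_j\le c_j^{1/4}(U_{j-1}+0.21). \tag{9}$$

We also need the following inequality, valid for $c\ge64$:

$$(1+\kappa u)^4+1<c^{3/4}u\qquad\text{for }0.12\le u\le0.33\,c^{1/4}. \tag{10}$$

By convexity it suffices to check the endpoints. At $u=0.12$, the left side is below $2.706$ and the right side is above $2.715$. At the other endpoint, the left side divided by $c$ is $(c^{-1/4}+0.33\kappa)^4+1/c<0.326$, while the right side divided by $c$ is $0.33$.

Let $\tau$ be the first $j$ with $U_j>0.12$, and put $\tau=m$ if there is none. If $U_\tau>0.12$, then (9) places $U_\tau$ in the range of (10) with $c=c_\tau$. Jensen's inequality gives $N(\bar f^{(\tau)})\le R$. Using $\kappa R\ge1$, (10) and (8), we find

$$Y_\tau\le(R+U_\tau)^4\le R^4(1+\kappa U_\tau)^4<R^4\bigl(c_\tau^{3/4}U_\tau-1\bigr)\le R^4Z_\tau.$$

Otherwise $\tau=m$ and $U_m=D^{-3/4}|f(X)-Ef|\le0.12$. Then

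$$Z_m=|f(X)|\le1+0.12D^{3/4}\le D/2,$$

so $Y_m=Z_m^4/D^3\le Z_m/8$, whereas $R^4\ge1/2$.

In both cases $Y_\tau\le R^4Z_\tau$, with strict inequality whenever $Z_\tau>0$. This contradicts $EY_\tau=R^4$ and $EZ_\tau=1$.

*Step 2. Splitting off a heavy cross-section.*

Let $f\in V_D$ with $\|f\|_1=1$, and suppose that $C=C_{j,a}$ has $L=E|f|1_C>1/5$. Put $c=c_j$ and

$$w=\frac1{c-1}\sum_{b\ne a}f_{j,b},\qquad g=f_{j,a}-w,\qquad h=f-g1_C.$$

Then $g\in V_{D/c}$ by (A), and $h\in V_D$ by (B). The function $h$ equals $w$ on $C$ and $f$ elsewhere. Since $\|w1_C\|_1\le(1-L)/(c-1)$,

$$\|h\|_1\le H:=\frac{c(1-L)}{c-1},\qquad\|g1_C\|_1\le G:=L+\frac{1-L}{c-1}=1-\Bigl(1-\frac2c\Bigr)H.$$

Moreover, $w$ is the average of $h$ over $x_j$, so $N(h1_C)\le c^{-1/4}N(h)$.

From $c\ge64$ we get $H<0.813$ and $2/c+\kappa c^{-1/4}<1/2$. Therefore

$$(G+\kappa c^{-1/4}H)^4+2H^4\le(1-H/2)^4+2H^4\le1. \tag{11}$$

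The last step holds because the middle expression is convex in $H$, equals $1$ at $H=0$, and is below $0.998$ at $H=0.813$.

*Step 3. Proof of (5).*

Let $f$ maximize $N(f)$ on $\{f\in V_D:\|f\|_1=1\}$, and suppose that the maximum $R$ exceeds $1$. Steps 1 and 2 apply to $f$. By (7), $N(g1_C)=c^{-1/4}N(g)\le c^{-1}\|g\|_1\le G$. By maximality, $N(h)\le RH$. Hence

$$R^4=N(f1_C)^4+N(f1_{C^c})^4\le(G+c^{-1/4}RH)^4+R^4H^4.$$

As $G>0$ and $R>1$, the right side is strictly less than $R^4[(G+c^{-1/4}H)^4+H^4]$. By (11) this is at most $R^4$, a contradiction.

*Step 4. Proof of (6).*

Let $\|f\|_1=1$. If $N(f)<1/\kappa$, then (6) follows from Hölder's inequality. Otherwise we apply Steps 1 and 2. Put $M_1=M\cap C$, $M_2=M\setminus C$ and $s_i=D\,P(M_i)$.

Inside $C$, the set $M_1$ has relative size $cP(M_1)\le c/(2D)$. The induction hypothesis (6), applied to $g\in V_{D/c}$, therefore gives

$$E|g|1_{M_1}\le\kappa^{-1}s_1^{3/4}G.$$

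By Step 3 we have $N(h)\le H$, so Hölder's inequality gives

$$E|h|1_{M_1}\le s_1^{3/4}c^{-1/4}H,\qquad E|h|1_{M_2}\le s_2^{3/4}H.$$

Adding the three bounds, and using Hölder's inequality together with (11), we conclude that

$$\kappa\,E|f|1_M\le s_1^{3/4}(G+\kappa c^{-1/4}H)+s_2^{3/4}\kappa H\le(s_1+s_2)^{3/4}.$$

This is (6). $\square$

### Remarks

1. When $D=c_F$, inequality (5) is an equality for the indicator of one value of $x_F$. Moment comparisons for functions with low-order interactions are classical (see Eskenazis and Ivanisvili 2020). The principle that a large fourth moment must come from a heavy restriction underlies the global hypercontractivity of Keevash et al. (2024) and Keller et al. (2023). Their bounds allow a loss exponential in the interaction order. An exact breakdown value allows no loss in (6), and Steps 1 and 2 are designed to avoid it.

2. Variables with few levels can be included at a price. Let $c_j^+$ be the least multiple of $c_j$ that is at least 64, and compute $D^+$ from the $c_j^+$ as in (2). Repeating every level $c_j^+/c_j$ times does not change the joint distribution of $f$ and $1_M$. So (6) gives $\varepsilon^*\ge1/(2D^+)$ for every table and model. In particular, $L_1$ is maximal whenever $D^+=D$.

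## 4 The mutual independence model

Under mutual independence, $D$ equals $c=\max_jc_j$, and $f(X)$ is a sum of independent variables. This structure lets us treat small tables as well.

**Theorem 3** *Under mutual independence, the $L_1$ estimator has the maximal breakdown value*

$$\varepsilon^*=\frac1n\left\lceil\frac n{2c}\right\rceil \tag{12}$$

*if and only if $c\ge3$ or $m\le4$.*

**Proof:**

First let $c=2$ and $m\ge5$. Code the levels as $\pm1$ and take $f=1+x_1+\dots+x_5$. Over the 32 values of $(x_1,\dots,x_5)$, $|f|$ equals 6 once, 4 six times, 2 fifteen times and 0 ten times. The seven largest values sum to 30, and so do the others. Hence $\varepsilon^*\le7/32$, whereas (12) equals $1/4$.

For the converse, fix a nonzero $f\in V$ and write

$$S=f(X)=\mu+\sum_j\xi_j.$$

The $\xi_j$ are independent and centered, and $\xi_j$ has $c_j$ equally likely values, not necessarily distinct. We omit terms that vanish identically, and normalize so that $ES^2=1$ and $\mu\ge0$. Put

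$$v_j=E\xi_j^2,\qquad v=\sum_jv_j=1-\mu^2,\qquad K=ES^4.$$

*Step 1. A criterion and three lower bounds.*

Let $\psi(s)=\min(|s|,2-|s|)$ and $\Psi=\sup_{r>0}E\psi(rS)$. For any set $M$,

$$E\psi(rS)\le2P(M)+r\bigl(E|S|1_{M^c}-E|S|1_M\bigr).$$

So $f$ satisfies (4) whenever $2P(M)<\Psi$. For $c\ge3$ it therefore suffices to prove $\Psi\ge1/c$. We shall use

$$\psi(zu)\ge(2-z)|u|+u^2-u^4\qquad(z\ge6/5), \tag{13}$$

$$\psi(s)\ge\tfrac{11}{12}(2s^2-s^4), \tag{14}$$

$$\psi(s)\ge\tfrac5{12}(1-\cos\pi s)+0.045\,(2s^2-s^4). \tag{15}$$

It is enough to check these for nonnegative arguments.

Inequality (13) amounts to $u-u^3\le2z-2$ and $(u-1)^2(u^2+2u+2)\ge0$. The former holds because $u-u^3<0.4$.

For (14) with $s\le1$, use $2s-s^3<1.089<12/11$. For $s=1+e\ge1$, use $2s^2-s^4\le1-4e^2$ and $\frac{11}{12}(1-4e^2)\le1-e$.

For (15), the elementary bound $\sin^2y\le0.725|y|$ shows that the first term on the right is at most $0.95\,\mathrm{dist}(s,2\mathbb Z)$. For $s\le2$ this distance is $\psi(s)$, and the second term is at most $0.05\,\psi(s)$ by (14). For $s=2+e\ge2$ we have $s^4-2s^2\ge8+24e+22e^2\ge50e$. The right side of (15) is then at most $0.95e-2.25e\le\psi(s)$.

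*Step 2. Binary tables with $m\le4$.*

Here $|S|$ is distributed as $|\sum_{i=0}^4a_i\sigma_i|$, with independent uniform signs $\sigma_i$ and $\sum a_i^2=1$. Thus $K=3-2\sum a_i^4\le13/5$. The inequality of Szarek (1976) states that such a sum has $E|S|\ge2^{-1/2}$. Taking $z=6/5$ and $u=0.54S$ in (13) gives

$$\Psi\ge0.3054+0.2916-0.2211>3/8.$$

Since $n\le16$, every $M$ with $P(M)<1/4$ has $P(M)\le3/16$ and is therefore safe.

From now on let $c\ge3$, and suppose for a contradiction that $\Psi<1/c$. Taking $s=S/\sqrt K$ in (14) shows that

$$K>11c/12. \tag{16}$$

*Step 3. Moment bounds.*

Let $b_j$ be the largest value of $\xi_j$, and put

$$g_j=\frac{E\xi_j^3}{v_j},\qquad e_j=\frac{E\xi_j^4-3v_j^2}{v_j},\qquad\gamma=\frac{c-2}{\sqrt{c-1}}.$$

By Cauchy–Schwarz, every value $x$ of $\xi_j$ satisfies $x^2\le(c_j-1)v_j$. Expanding $E(b_j-\xi_j)(\xi_j+v_j/b_j)^2\ge0$ then yields

$$g_j\le b_j-\frac{v_j}{b_j}\le\frac{c_j-2}{c_j-1}\,b_j. \tag{17}$$

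Applied to $\pm\xi_j$, this gives the skewness bound $|g_j|\le\gamma\sqrt{v_j}$ of Wilkins (1944). A variable with $k$ equally likely values has kurtosis at most $(k^2-3k+3)/(k-1)$ (Dalén 1987), so $e_j\le(\gamma^2-2)v_j$. Expanding $ES^4$, we obtain

$$K=3-2\mu^4+\sum_jv_j\rho_j,\qquad\rho_j:=4\mu g_j+e_j\le4\gamma\mu\sqrt{v_j}+(\gamma^2-2)v_j. \tag{18}$$

We claim that

$$K\le K_c,\qquad\text{where }K_3=47/15\text{ and }K_c=c\text{ for }c\ge4. \tag{19}$$

For $c=3$, maximizing over $v_j$ gives $\rho_j\le\frac43\mu^2$. Hence

$$K\le3+\tfrac43\mu^2-\tfrac{10}3\mu^4\le47/15. \tag{20}$$

For $c=4$ and $v>12\mu^2$, it gives $\rho_j\le8\mu^2<1$, so $K<4$.

In all other cases the bound on $\rho_j$ in (18) increases with $v_j$ on $[0,v]$. Replacing $v_j$ by $v$ in that bound shows that $K\le ET^4$, where $T=\mu+\sqrt v\,\eta$ and $\eta$ is the standardized indicator of an event of probability $1/c$. As $ET^2=1$, we have $T^2\le c$ and $ET^4\le c$. This proves (19).

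The argument did not use the assumption on $\Psi$. It therefore shows that $EW^4\le K_c(EW^2)^2$ for any sum $W$ of independent variables having at most $c$ equally likely values each.

*Step 4. No level has a large effect.*

Let $c_j\ge3$, $p=1/c_j$ and $q=1-p$. Take a level $a$ at which $\xi_j$ has the value $x\ne0$. Let $W$ be distributed as $S$ given $X_j\ne a$, and put $r=q/|x|$ and $u=W/(2|x|)$.

Given $X_j\ne a$, the mean of $\xi_j$ is $x-x/q$. By independence and Jensen's inequality,

$$E\bigl[\,|S-x/q|\;\big|\;X_j=a\bigr]\le E|W|.$$

Since $\psi$ is 1-Lipschitz and $\psi(\pm1)=1$, it follows that

$$E[\psi(rS)\mid X_j=a]\ge1-2qE|u|.$$

On the other hand, (13) with $z=2q$ gives

$$E[\psi(rS)\mid X_j\ne a]\ge2pE|u|+Eu^2-Eu^4.$$

Averaging with weights $p$ and $q$, we get $\Psi\ge p+q(Eu^2-Eu^4)$. Our assumption $\Psi<1/c$ thus forces $4x^2EW^2<EW^4$. By Step 3,

$$4x^2<K_c\,EW^2. \tag{21}$$

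Now $EW^2=1-(x^2-v_j+2\mu x)/(c_j-1)$. Choosing $x=b_j$ gives

$$\frac{4b_j^2}{K_c}+\frac{b_j^2-v_j+2\mu b_j}{c_j-1}<1. \tag{22}$$

*Step 5. The case $c\ge4$.*

Choose $j$ with the largest $\rho_j$, so that $K\le3-2\mu^4+v\rho_j$. Put $g=\max(g_j,0)$. If $g>0$, then $c_j\ge3$, and (17) gives

$$b_j^2-v_j\ge gb_j,\qquad\frac{b_j}{c_j-1}\ge\frac g{c-2},\qquad b_j\ge\frac{c-1}{c-2}\,g.$$

Inserting these in (22), we find

$$\left(\frac{4(c-1)^2}{c(c-2)^2}+\frac1{c-2}\right)g^2<1.$$

Hence $g^2<(c-2)/5$ for all $c\ge4$, and $g<0.61$ for $c=4$. We also have $4\mu v\le\frac54+\mu^2$, since the difference of the two sides is $(\mu-\frac12)^2(4\mu+5)$.

For $c=4$, Step 3 gives $e_j\le-\frac23v_j\le-g^2/2$. Therefore

$$K\le3+\frac54g-\frac{g^2}2+\Bigl(g+\frac{g^2}2\Bigr)\mu^2-2\mu^4\le3+\frac54g-\frac{g^2}2+\frac18\Bigl(g+\frac{g^2}2\Bigr)^2.$$

The last expression increases with $g$ on $[0,1]$ and is below $3.66$ at $g=0.61$. This contradicts (16).

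For $c\ge5$, we first show that $e_j\le0.4(c-4)$. If $c_j\le4$, the kurtosis bound gives $e_j\le0$. If $c_j\ge5$, let $x$ be a value of $\xi_j$ of largest modulus. Then $EW^2\le1/q\le5/4$, so (21) gives $x^2<5c/16$. Consequently

$$e_j\le x^2-3v_j\le x^2\,\frac{c-4}{c-1}\le0.4(c-4).$$

It follows that

$$K\le3+\tfrac54g+\tfrac18g^2+0.4(c-4)\le3.5+g^2+0.4(c-4)\le1.5+0.6c\le0.9c,$$

which again contradicts (16).

*Step 6. The case $c=3$.*

If $\mu^2\ge0.45$, then $E|S|>0.67$, and $K\le2.925$ by (20). Taking $z=6/5$ and $u=S/2$ in (13) gives $\Psi\ge0.268+0.25-0.183>1/3$. So we must have $v>0.55$.

Next we exclude a variable with $c_j=3$ and $v_j>2v/3$. If $g_j\le0$, then $\rho_j\le-\frac32v_j$, while $\rho_i\le\frac43\mu^2$ for all other $i$. Since $\mu^2+v=1$,

$$K\le3-\bigl(2\mu^4+\tfrac23v^2\bigr)+\tfrac49\mu^2v\le3-\tfrac12+\tfrac19,$$

contrary to (16). If $g_j>0$, the three values of $\xi_j$ have sum zero and product $E\xi_j^3>0$. Two of them are thus negative, which gives $b_j^2\ge\frac32v_j>v>\mu^2$. The left side of (22) then exceeds $b_j^2+\mu b_j>v+\mu^2=1$, which is impossible.

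Hence $v_j\le2v/3$ whenever $c_j=3$. We finish with characteristic functions, a device familiar from the work of Haagerup (1981) on the Khintchine inequality. Put $t=\sqrt{\pi/v}$ and $\phi_j=Ee^{it\xi_j}$. We claim that

$$|\phi_j|\le e^{-v_jt^2/2}\qquad\text{for all }j. \tag{23}$$

For $c_j=2$, this says that $|\cos y|\le e^{-y^2/2}$, where $y=t\sqrt{v_j}\le\sqrt\pi$. On $[0,\pi/2]$ this is standard. On $[\pi/2,\sqrt\pi]$ the left side is below $0.201$ and the right side is above $0.207$.

For $c_j=3$ we have $E\xi_j^4=\frac32v_j^2$. So the difference $\Delta$ of two independent copies of $\xi_j$ satisfies $E\Delta^2=2v_j$ and $E\Delta^4=9v_j^2$. Consider

$$\chi(y)=\frac12\prod_{k\ge1}\Bigl(1-\frac y{4\pi^2k^2}\Bigr)_+^2\qquad(y\ge0).$$

This function is convex, because its factors are nonnegative, nonincreasing and convex. It equals $(1-\cos\sqrt y)/y$ for $y\le4\pi^2$ and vanishes beyond that point. Put $\theta^2=\frac92v_jt^2$, so that $\theta^2\le3\pi<\pi^2$. Jensen's inequality with weight $\Delta^2$ gives

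$$1-|\phi_j|^2=E(1-\cos t\Delta)\ge E\bigl[t^2\Delta^2\chi(t^2\Delta^2)\bigr]\ge2v_jt^2\chi(\theta^2)=\tfrac49(1-\cos\theta).$$

To obtain (23), it remains to show that

$$\ell(\theta)=\log\frac{5+4\cos\theta}9+\frac{2\theta^2}9\le0\qquad\text{on }[0,\pi].$$

The derivative $\ell'$ has the sign of $k(\theta)=\theta(5+4\cos\theta)-9\sin\theta$. We have $k(0)=0$, and $k'(\theta)=(5\tan(\theta/2)-4\theta)\sin\theta$ changes sign once, from negative to positive. So $\ell$ first decreases and then increases. Since $\ell(0)=0$ and $\ell(\pi)=2\pi^2/9-\log9<0$, claim (23) follows.

By (23), $E\cos tS\le e^{-\pi/2}<0.208$. Take $s=rS$ in (15) with $r=t/\pi$. Then $r^2=1/(\pi v)$ lies in $[0.318,0.579]$, and on this interval $2r^2-\frac{47}{15}r^4>0.1$. Using (19), we arrive at

$$\Psi\ge\tfrac5{12}(0.792)+0.0045=0.3345>1/3.$$

This last contradiction completes the proof. $\square$

**Corollary** *In a three-way table of any size, the $L_1$ estimator has the maximal breakdown value (3) under every hierarchical model.*

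**Proof:**

Up to relabeling there are five models. The saturated model has $d=1$, and there is nothing to prove. The models $[1][2][3]$ and $[12][3]$ fall under Theorem 3, the latter after merging two variables. The model $[12][13]$ consists of $c_1$ separate two-way independence models, each with $d=\min(c_2,c_3)$, so Theorem 3 applies to each.

For $[12][13][23]$ we have $d=\min_jc_j$, and we adapt the rectangles of Hubert (1997). Fix a cell $x$. The boxes $\prod_j\{x_j,\;x_j+k\bmod c_j\}$, for $k=1,\dots,d-1$, pairwise share only the vertex $x$. The alternating sum of any $f\in V$ over each box is zero. Thus $d\,|f(x)|\le\sum_{x'}|f(x')|$, which gives (4) for $|M|<d/2$. $\square$

### Remark

The counterexample in Theorem 3 has the same absolute value distribution as a sum of six random signs, an example familiar from Hitczenko and Kwapień (1994). For $m=5$ it relies on our convention about ties. For $m\ge6$ it does not. Adding one cell with $|f|=2$ reverses (4) strictly and still uses fewer than $n/4$ cells, so every choice of $L_1$ fit breaks down.
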